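\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\def\ba{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\bc{{\boldsymbol c}}
\def\bh{{\boldsymbol h}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\bP{{\boldsymbol P}}
\def\bQ{{\boldsymbol Q}}
\def\btheta{{\boldsymbol \theta}}
\def\cA{{\mathcal A}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}

\title{Dropout Stability and Connectivity of SGD Solutions\\ from the Exchangeability of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
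\maketitle

\begin{abstract}
Wide neural networks trained by stochastic gradient descent (SGD) tolerate the removal of most of their neurons, and two such networks are joined by a piecewise linear path of nearly constant loss. Shevchenko and Mondelli proved this by comparing SGD with its mean-field limit. We give a short, self-contained proof that uses no limit dynamics. SGD commutes with relabeling the neurons, so a fixed set of trained neurons behaves as a uniform sample from its layer, and dropout replaces an average by a sample average. The argument covers two-layer and multilayer networks and sharpens the original bounds. Keeping $M$ neurons per layer changes the loss by $O(1/\sqrt M)$, with no dependence on the width, the dimension or the step size. Five line segments connect two solutions at any depth, and the first and last layer may be trained.
\end{abstract}

\section{Introduction}

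The loss of a neural network is not convex, and the segment between two solutions found by stochastic gradient descent (SGD) usually crosses a region of high loss. In experiments, however, a path with a few bends avoids this barrier \citep{garipov,draxler}. \citet{kuditipudi} traced the phenomenon to dropout stability: two networks are connected if each can spare half of its neurons.

\citet{sm} proved that SGD does produce dropout stable, and hence connected, solutions in the mean-field scaling. Their proof couples the trained weights with ideal particles that follow a McKean--Vlasov equation, and shows that the full network and the dropout network are both close to the same infinitely wide network. It imports the approximation theory of \citet{mei} for two layers. For more layers it imports, and has to strengthen, that of \citet{araujo}.

In this paper, we compare the two finite networks directly. We need two facts about training. First, the neurons of a layer are exchangeable, because the initialization is i.i.d.\ and SGD ignores their labels. Second, the contribution of each neuron stays bounded. The average of $M$ out of $N$ bounded exchangeable vectors is within $O(1/\sqrt M)$ of the average of all of them, however dependent they are, and this is dropout stability. We recover both main theorems of \citet{sm} in a stronger form.

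\medskip\noindent\textbf{Two-layer networks.} Keeping $M$ of the $N$ neurons changes the loss by $O(1/\sqrt M)$, simultaneously at all steps up to a given time. Two SGD solutions are joined by five segments, along which the loss exceeds its larger endpoint value by $O(1/\sqrt N)$. The logarithmic factor and the step size term of the original bounds disappear.

\medskip\noindent\textbf{Multilayer networks.} The same rates and the same number of segments hold at every depth, and the width need not grow with the dimension. The original theorem requires at least four layers, of which the first and the last are frozen. Its authors expected both restrictions to be removable, and our proof needs neither.

\medskip\noindent\textbf{Organization of the paper.} Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:two} and~\ref{sec:multi} state the results for two-layer and multilayer networks, and Section~\ref{sec:disc} comments on their scope. The appendices contain complete proofs, which invoke no result from the literature.

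\medskip\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The entrywise product is $\odot$, so that $\|\ba\odot\bb\|_2\le\|\ba\|_2\|\bb\|_2$. For a function $f$ of the input, $\|f\|=(\E_{\bx}\|f(\bx)\|_2^2)^{1/2}$ is its norm in the Hilbert space $L^2(\mathbb P)$, where $\mathbb P$ is the data distribution. Random elements are \emph{exchangeable} if permuting them preserves their joint law.

\section{Related Work}\label{sec:rel}

Connectivity of whole sublevel sets of shallow networks is studied by \citet{freeman} and, recently, by \citet{baturin}, with rates that deteriorate with the input dimension. \citet{kuditipudi} instead connect solutions that are assumed to be dropout stable, using a number of segments linear in the depth; \citet{nguyen} weaken that assumption. Our path is made of moves from \citet{kuditipudi}: interpolating in the last layer, and rewiring neurons that do not reach the output. The idea of moving straight from a deep network to its dropout version is also theirs. They justify it under a noise stability hypothesis and obtain ten segments.

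The closest work is \citet{sm}, whose theorems we reprove. From their argument we keep the elementary bounds on the size of the weights, which we derive again. \citet{wu} extend their results to the heavy ball method for two and three layers, with all layers trained. \citet{ferbach} prove linear connectivity up to permutation for two-layer SGD solutions. Both papers go through a mean-field limit, and we know of no earlier proof of the theorems of \citet{sm} that avoids one.

The exchangeability of trained neurons is known. It is proved by \citet{tsuchida} and by \citet{yi}, who use it to motivate a pruning method based on partial sums. It also appears in \citet{sm}, where it serves to assume that the retained neurons are the first ones. Approximating an average of neurons by a sample is Maurey's argument \citep{pisier,barron}; see \citet{ew} for a multilayer version. Our concentration lemma is a form of the inequality of \citet{serfling}, which \citet{schneider} extended to vectors. Its proof combines the reverse martingale of sample means \citep[see][]{bardenet} with the hyperbolic cosine method of \citet{pinelis}, whose inequality is rederived by \citet{js}. We claim none of these ingredients as new. Our contribution is to show that they replace the mean-field analysis.

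\section{Dropout Stability and Connectivity for Two-Layer Networks}\label{sec:two}

\subsection{Setup}

The model is that of \citet{sm}. For $\bx\in\R^d$ and parameters $\btheta=(\btheta_i)_{i\in[N]}$, with $\btheta_i=(a_i,\bw_i)\in\R\times\R^D$, the output and the loss are
\begin{equation}
\hat y_N(\bx,\btheta)=\frac1N\sum_{i=1}^N a_i\,\sigma(\bx,\bw_i),\qquad
L_N(\btheta)=\E_{(\bx,y)\sim\mathbb P}\big(y-\hat y_N(\bx,\btheta)\big)^2 .
\end{equation}
The $\btheta_i^0$ are i.i.d.\ with law $\rho_0$. Given i.i.d.\ samples $(\bx_k,y_k)\sim\mathbb P$, independent of the initialization, SGD sets
\begin{equation}\label{eq:sgd}
\btheta_i^{k+1}=\btheta_i^k-s_kN\,\nabla_{\btheta_i}\big(y_k-\hat y_N(\bx_k,\btheta^k)\big)^2 .
\end{equation}
For a nonempty $\cA\subseteq[N]$, the \emph{dropout network} $\btheta_\cA$ is obtained by multiplying $a_i$ by $N/|\cA|$ if $i\in\cA$, and by $0$ otherwise. Its output is $|\cA|^{-1}\sum_{i\in\cA}a_i\sigma(\bx,\bw_i)$.

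\begin{definition}[Dropout stability]\label{def:drop}
The parameters $\btheta$ are $\varepsilon_{\rm D}$-dropout stable for $\cA$ if $|L_N(\btheta)-L_N(\btheta_\cA)|\le\varepsilon_{\rm D}$.
\end{definition}

\begin{definition}[Connectivity]\label{def:conn}
The parameters $\btheta$ and $\btheta'$ are $\varepsilon_{\rm C}$-connected if they are joined by a continuous path on which $L_N\le\max(L_N(\btheta),L_N(\btheta'))+\varepsilon_{\rm C}$.
\end{definition}

\subsection{Results for Bounded Activations}

We assume the following, for some $\alpha>0$ and $\kappa\ge1$.

\smallskip\noindent
\textbf{(A1)} The step sizes satisfy $0\le s_k\le\kappa\alpha$.\\
\textbf{(A2)} The responses satisfy $|y|\le\kappa$.\\
\textbf{(A3)} The activation is differentiable in $\bw$, with $|\sigma|\le\kappa$ and $\|\nabla_{\bw}\sigma\|_2\le\kappa$.\\
\textbf{(A4)} The initialization satisfies $|a_i^0|\le\kappa$.

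\smallskip\noindent
Each condition is implied by the one with the same label in \citet{sm}. We do not need their Lipschitz conditions on the step size schedule and on $\nabla\sigma$, nor their sub-gaussian condition.

\begin{theorem}[Two-layer]\label{th:two}
Let \textbf{(A1)}--\textbf{(A4)} hold, and let $T,T'\ge1$ and $z\ge0$. There is a constant $K$, depending only on $\kappa$, with the following properties.

\textbf{(A)} Let $\cA\subseteq[N]$ be nonempty and independent of the SGD run. With probability at least $1-e^{-z^2}$, every $\btheta^k$ with $k\le T/\alpha$ is $\varepsilon_{\rm D}$-dropout stable for $\cA$, where
\[
\varepsilon_{\rm D}=Ke^{KT}\,\frac{1+z}{\sqrt{|\cA|}} .
\]

\textbf{(B)} Let $(\btheta')^{k'}$ be the iterates of a second run, with its own samples and its own initial law satisfying \textbf{(A4)}. With probability at least $1-e^{-z^2}$, for all $k\le T/\alpha$ and $k'\le T'/\alpha$, the parameters $\btheta^k$ and $(\btheta')^{k'}$ are $\varepsilon_{\rm C}$-connected by at most five line segments, where
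\[
\varepsilon_{\rm C}=Ke^{K\max(T,T')}\,\frac{1+z}{\sqrt N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. Theorem~1 of \citet{sm} has
\begin{equation}\label{eq:old}
\varepsilon_{\rm D}=Ke^{KT^3}\bigg(\frac{\sqrt{\log|\cA|}+z}{\sqrt{|\cA|}}+\sqrt\alpha\big(\sqrt{D+\log N}+z\big)\bigg).
\end{equation}
Its $\varepsilon_{\rm C}$ is the same expression with $N$ and $\max(T,T')$ in place of $|\cA|$ and $T$, and its path has seven segments. Theorem~\ref{th:two} implies that result, since $1+z\le2(\sqrt{\log m}+z)$ whenever $m\ge2$ or $z\ge1$.\footnote{For a single neuron the logarithm in \eqref{eq:old} vanishes, and the original statement must be read with $z$ bounded away from zero, as it fails for $z\to0$. For (A), take $y=0$, $\sigma\equiv1$, uniform signs $a_i^0$ and $s_k=\alpha=1/N\to0$. After one step, the loss of the network tends to $0$ and that of one neuron tends to $1$. For (B), take $N=1$, $\sigma=\tanh w$, $y=\tanh1$ and $\alpha\to0$. The points $\pm(1,1)$ have zero loss and are fixed by SGD, and every path between them meets $a=0$.}

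\subsection{Extensions to Unbounded Activations and Long Times}

The factor $e^{KT}$ comes only from a bound on the size of the weights. Changing that bound gives the two variants below, which are proved in Appendix~\ref{app:ext} and are not used elsewhere. The first corresponds to Theorem~3 of \citet{sm}.

\begin{proposition}\label{prop:ext}
\emph{(i)} In Theorem~\ref{th:two}, the condition $|\sigma|\le\kappa$ can be dropped if, almost surely, $|\sigma(\bx,\boldsymbol 0)|\le\kappa$, $\|\bw_i^0\|_2\le\kappa$, and $|y_k-\hat y_N(\bx_k,\btheta^k)|\le\kappa$ at every step of each run.

\emph{(ii)} Under \textbf{(A1)}--\textbf{(A4)}, if $\alpha\le1/(4\kappa^3)$, the two exponentials in Theorem~\ref{th:two} can be replaced by $T^5$ and $\max(T,T')^5$.
\end{proposition}

\section{Dropout Stability and Connectivity for Multilayer Networks}\label{sec:multi}

\subsection{Setup}

There are $L\ge1$ hidden layers, of widths $N_1=\dots=N_L=N$. We regard the output as a further layer, of width $N_{L+1}=1$. The activations $\bz_i^{(\ell)}\in\R^{d_\ell}$ are the functions of $\bx\in\R^{d_0}$ and $\btheta$ given by $\bz_i^{(1)}=\sigma^{(0)}(\bx,\btheta_i^{(0)})$ and
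\begin{equation}\label{eq:net}
\bz_j^{(\ell+1)}=\frac1N\sum_{i=1}^N\bh_{ij}^{(\ell)},\qquad
\bh_{ij}^{(\ell)}=\ba_{ij}^{(\ell)}\odot\sigma^{(\ell)}\big(\bz_i^{(\ell)},\bw_{ij}^{(\ell)}\big),\qquad \ell\in[L],\ j\in[N_{\ell+1}].
\end{equation}
The output is $\hat\by_N(\bx,\btheta)=\bz_1^{(L+1)}$, and the loss is $L_N(\btheta)=\E_{(\bx,\by)\sim\mathbb P}\|\by-\hat\by_N(\bx,\btheta)\|_2^2$.

Let $\btheta^{(0)}$ collect the $\btheta_i^{(0)}$, and let $\btheta^{(\ell)}$ collect the pairs $\btheta_{ij}^{(\ell)}=(\ba_{ij}^{(\ell)},\bw_{ij}^{(\ell)})$. All these entries are initialized independently of each other and of the samples, those of $\btheta^{(\ell)}$ with a common law $\rho_0^{(\ell)}$. SGD sets
\begin{equation}\label{eq:sgdm}
\btheta^{(\ell)}(k+1)=\btheta^{(\ell)}(k)-s_k\gamma_\ell\,\nabla_{\btheta^{(\ell)}}\big\|\by_k-\hat\by_N(\bx_k,\btheta(k))\big\|_2^2,
\end{equation}
where $\gamma_\ell=N^2$ for $\ell\in[L-1]$ and $\gamma_0,\gamma_L\in\{0,N\}$. The setting of \citet{sm} is the case $L\ge3$ and $\gamma_0=\gamma_L=0$.

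For a tuple $\cA=(\cA_1,\dots,\cA_L)$ of nonempty subsets of $[N]$, the dropout network $\btheta_\cA$ is obtained by multiplying $\ba_{ij}^{(\ell)}$ by $N/|\cA_\ell|$ if $i\in\cA_\ell$, and by $0$ otherwise. Thus each average in \eqref{eq:net} becomes an average over $\cA_\ell$. Definitions~\ref{def:drop} and~\ref{def:conn} apply as they stand.

\subsection{Results}

We assume the following, for some $\alpha>0$ and $\kappa\ge1$. Again, each condition is implied by its namesake in \citet{sm}.

\smallskip\noindent
\textbf{(B1)} The step sizes satisfy $0\le s_k\le\kappa\alpha$.\\
\textbf{(B2)} The responses satisfy $\|\by\|_2\le\kappa$.\\
\textbf{(B3)} All $\sigma^{(\ell)}$ are differentiable. For $\ell\in[L]$, $\|\sigma^{(\ell)}\|_2\le\kappa$ and $\|{\rm D}_{\bz}\sigma^{(\ell)}(\bz,\bw)\|_{\rm op}\le\kappa$.\\
\textbf{(B4)} The initialization satisfies $\|\ba_{ij}^{(\ell)}(0)\|_2\le\kappa$ for $\ell\in[L]$.

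\begin{theorem}[Multilayer]\label{th:multi}
Let \textbf{(B1)}--\textbf{(B4)} hold, and let $T=k\alpha$, $T'=k'\alpha$ and $z\ge0$. There is a constant $K(T,L)$, depending only on $T$, $L$ and $\kappa$, with the following properties.

\textbf{(A)} Let $\cA$ be independent of $\btheta(k)$, and let $A_{\min}=\min_\ell|\cA_\ell|$. With probability at least $1-e^{-z^2}$, $\btheta(k)$ is $\varepsilon_{\rm D}$-dropout stable for $\cA$, where
\[
\varepsilon_{\rm D}=K(T,L)\,\frac{1+z}{\sqrt{A_{\min}}}.
\]

\textbf{(B)} Let $\btheta'(k')$ come from a second run, with its own samples and its own initial laws satisfying \textbf{(B4)}. With probability at least $1-e^{-z^2}$, $\btheta(k)$ and $\btheta'(k')$ are $\varepsilon_{\rm C}$-connected by at most five line segments, where
\[
\varepsilon_{\rm C}=K(\max(T,T'),L)\,\frac{1+z}{\sqrt N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:multi}. Let $d=\max_\ell d_\ell$. Up to constants of the same kind, the bounds in Theorem~2 of \citet{sm} are
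\[
\frac{\sqrt d+z}{\sqrt{A_{\min}}}+\sqrt{\frac{\log N}{N}}+\sqrt\alpha\big(\sqrt{d+\log N}+z\big)
\quad\text{and}\quad
\Big(\frac1{\sqrt N}+\sqrt\alpha\Big)\big(\sqrt{d+\log N}+z\big).
\]
Since $d\ge1$, both follow from Theorem~\ref{th:multi}. Their step size terms measure the distance from SGD to its continuous limit, which plays no role here.

\section{Discussion and Future Directions}\label{sec:disc}

In the mean-field scaling, dropout stability is a consequence of symmetry and boundedness. Our proofs never use that the samples are independent of one another, so they also apply to several passes over a fixed dataset. They do not show that the loss reached by SGD is small, and neither do the original theorems.

The $1/N$ normalization is essential to the argument, because it turns each layer into an average of bounded terms. Moreover, our constant $K(T,L)$ grows very quickly with $L$. Better control of the trained weights would improve it, and would be the first step towards treating deep ReLU networks.

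\appendix

\section{Subsampling Exchangeable Vectors}\label{app:sub}

For a random variable $Y\ge0$ and a number $s>0$, write $Y\preceq s$ if $\E\cosh(\lambda Y)\le e^{\lambda^2s^2/4}$ for all $\lambda>0$. This sub-gaussian bound has two standard properties.

First, it is additive under arbitrary dependence. For finitely many constants $c_r>0$,
\begin{equation}\label{eq:sum}
Y_r\preceq s_r\ \text{ and }\ 0\le Y\le\sum_rc_rY_r\quad\Longrightarrow\quad Y\preceq s:=\sum_rc_rs_r,
\end{equation}
because convexity gives $\cosh(\lambda Y)\le\sum_r\frac{c_rs_r}{s}\cosh(\lambda sY_r/s_r)$. Second, Markov's inequality with $\lambda=2(1+z)/s$ gives, for $z\ge0$,
\begin{equation}\label{eq:tail}
Y\preceq s\quad\Longrightarrow\quad\Pr\big(Y>s(1+z)\big)\le2e^{-(1+z)^2}\le e^{-z^2}.
\end{equation}

\begin{lemma}[Subsampling]\label{lem:sub}
Let $X=(X_1,\dots,X_N)$ be exchangeable elements of a real separable Hilbert space, with $\|X_i\|\le b$. For every fixed nonempty $\cA\subseteq[N]$,
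\[
\Delta_\cA(X):=\bigg\|\frac1{|\cA|}\sum_{i\in\cA}X_i-\frac1N\sum_{i=1}^NX_i\bigg\|\preceq\frac{3b}{\sqrt{|\cA|}} .
\]
\end{lemma}

\begin{proof}
By exchangeability we may take $\cA=[m]$. Let $M_n$ be the mean of $X_1,\dots,X_n$. Fix $n$ with $m<n\le N$, and set
\[
V=M_n-M_N,\qquad W=M_{n-1}-M_n=\frac{M_{n-1}-X_n}{n},\qquad v=\|V\|,\qquad c=\frac{2b}{n}.
\]
Then $\|W\|\le c$. Since $V$ is symmetric in $X_1,\dots,X_n$, the vector $\E[X_i\mid V]$ is the same for all $i\le n$, and so $\E[W\mid V]=0$.

We have $\|V+W\|^2\le U:=v^2+c^2+2\langle V,W\rangle$. Given $V$, the variable $U$ lies in $[(v-c)^2,(v+c)^2]$, and its mean is the midpoint of this interval. The function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex on $[0,\infty)$, as its power series has nonnegative coefficients. Bounding it by its chord, we get
\[
\E\big[\cosh(\lambda\|V+W\|)\mid V\big]\le\frac{\cosh(\lambda(v-c))+\cosh(\lambda(v+c))}{2}=\cosh(\lambda v)\cosh(\lambda c).
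\]
Since $\cosh x\le e^{x^2/2}$, it follows that
\[
\E\cosh(\lambda\|M_{n-1}-M_N\|)\le e^{2\lambda^2b^2/n^2}\,\E\cosh(\lambda\|M_n-M_N\|).
\]
Iterating over $n$ and using $\sum_{n>m}n^{-2}\le1/m$ gives $\E\cosh(\lambda\Delta_\cA(X))\le e^{2\lambda^2b^2/m}\le e^{9\lambda^2b^2/(4m)}$.
\end{proof}

To pass from outputs to losses we use Cauchy--Schwarz. If two predictors $f,g$ satisfy $\|\by-f(\bx)\|_2\le R$ and $\|\by-g(\bx)\|_2\le R$ almost surely, then
\begin{equation}\label{eq:loss}
\big|\E\|\by-f(\bx)\|_2^2-\E\|\by-g(\bx)\|_2^2\big|\le2R\,\|f-g\|.
\end{equation}
In the proofs below we condition on the dropout pattern $\cA$. As it is independent of the trained parameters, we may treat it as fixed.

\section{Proof of Theorem \ref{th:two}}\label{app:two}

\subsection{Part (A)}

Let $n=\lfloor T/\alpha\rfloor$ and $r_k=y_k-\hat y_N(\bx_k,\btheta^k)$. The update \eqref{eq:sgd} reads
\begin{equation}\label{eq:upd}
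a_i^{k+1}=a_i^k+2s_kr_k\,\sigma(\bx_k,\bw_i^k),\qquad
\bw_i^{k+1}=\bw_i^k+2s_kr_k\,a_i^k\,\nabla_{\bw}\sigma(\bx_k,\bw_i^k).
\end{equation}

\emph{Boundedness.} Let $b_k=1+\max_i|a_i^k|$. Then $|r_k|\le\kappa b_k$, so $b_{k+1}\le(1+2\kappa^3\alpha)b_k$ and
\begin{equation}\label{eq:B}
b_k\le B:=2\kappa e^{2\kappa^3T}\qquad\text{for }k\le n.
\end{equation}
Hence each of the first $n$ steps moves $a_i$ by at most $2\kappa^3B\alpha$, and $\bw_i$ by at most $2\kappa^3B^2\alpha$. By \textbf{(A3)} and \textbf{(A4)}, the functions $u_i^k=a_i^k\sigma(\cdot,\bw_i^k)\in L^2(\mathbb P)$ satisfy
\begin{equation}\label{eq:incr}
\|u_i^0\|\le\kappa^2,\qquad\|u_i^{k+1}-u_i^k\|\le4\kappa^4B^3\alpha\qquad\text{for }k<n.
\end{equation}

\emph{Symmetry.} The residual $r_k$ is a symmetric function of the neurons. By \eqref{eq:upd}, permuting the initial neurons therefore permutes their whole trajectories. The initial neurons are i.i.d.\ and independent of the samples, so the trajectories $(u_i^k)_{k\le n}$, $i\in[N]$, are exchangeable.

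\emph{Subsampling.} The outputs of $\btheta^k$ and $\btheta_\cA^k$ are at distance $\Delta_\cA(u^k)$ in $L^2(\mathbb P)$. By \eqref{eq:loss} with $R=\kappa B$ and the triangle inequality,
\[
Y_\cA:=\max_{k\le n}\big|L_N(\btheta^k)-L_N(\btheta_\cA^k)\big|\le2\kappa B\Big(\Delta_\cA(u^0)+\sum_{k<n}\Delta_\cA(u^{k+1}-u^k)\Big).
\]
Apply Lemma~\ref{lem:sub} to each term, with the bounds \eqref{eq:incr}, and add the results using \eqref{eq:sum}. As $n\alpha\le T$,
\begin{equation}\label{eq:Y}
Y_\cA\preceq\frac{6\kappa B\,(\kappa^2+4\kappa^4B^3T)}{\sqrt{|\cA|}}\le\frac{30\kappa^5B^4T}{\sqrt{|\cA|}}.
\end{equation}
Part (A) follows from \eqref{eq:tail}.\qed

\subsection{Part (B)}\label{app:path}

Replace $T$ and $T'$ by their maximum. If $N=1$, the loss on the segment between the two solutions is at most $\kappa^2B^2$, which suffices. Otherwise, split $[N]$ into two fixed sets $\cI$ and $\cJ$, each of size at least $N/3$. We keep $\cI$ in the first network $\btheta=\btheta^k$, and the complementary set $\cJ$ in the second network $\btheta'=(\btheta')^{k'}$.

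Write a parameter vector in three blocks: the weights $(\bw_i)_{i\in\cI}$, the weights $(\bw_i)_{i\in\cJ}$, and the output coefficients. Let $\btheta_\cI=(\bP,\bQ,\bc)$ and $\btheta'_\cJ=(\bP',\bQ',\bc')$, and consider the path
\begin{equation}\label{eq:path}
\btheta\ \to\ (\bP,\bQ,\bc)\ \to\ (\bP,\bQ',\bc)\ \to\ (\bP,\bQ',\bc')\ \to\ (\bP',\bQ',\bc')\ \to\ \btheta'.
\end{equation}
The output is constant on the second segment, since $\bc$ vanishes on $\cJ$, and on the fourth, since $\bc'$ vanishes on $\cI$. On the other three segments only the output coefficients move, and the loss is convex in them. So the loss on the path is at most
\[
\max\big(L_N(\btheta),L_N(\btheta_\cI),L_N(\btheta'_\cJ),L_N(\btheta')\big)\le\max\big(L_N(\btheta),L_N(\btheta')\big)+Y_\cI+Y'_\cJ,
\]
where $Y'_\cJ$ is the analogue of $Y_\cJ$ for the second run. The variable $Y_\cI+Y'_\cJ$ does not depend on $k$ or $k'$, and \eqref{eq:Y}, \eqref{eq:sum} and \eqref{eq:tail} bound it as claimed.\qed

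\section{Proof of Proposition \ref{prop:ext}}\label{app:ext}

\emph{(i)} Here $|\sigma(\bx,\bw)|\le\kappa(1+\|\bw\|_2)$. Redefine $b_k=1+\max_i(|a_i^k|+\|\bw_i^k\|_2)$. By \eqref{eq:upd} and $|r_k|\le\kappa$,
\[
|a_i^{k+1}-a_i^k|+\|\bw_i^{k+1}-\bw_i^k\|_2\le2\kappa^3\alpha\,b_k,
\]
so $b_k\le B:=3\kappa e^{2\kappa^3T}$ for $k\le n$. Thus $|u_i^k|\le\kappa B^2$ and $|u_i^{k+1}-u_i^k|\le2\kappa^4B^2\alpha$ for almost every input. Appendix~\ref{app:two} now applies with these bounds in place of \eqref{eq:incr}, and with the residual bound $R=2\kappa B^2$ in place of $\kappa B$.

\emph{(ii)} Let $q_k=N^{-1}\sum_i(a_i^k)^2$. Square the first equation of \eqref{eq:upd} and average over $i$. Using $2r_k(y_k-r_k)\le\kappa^2-r_k^2$ and $4\kappa^2s_k\le1$, we get
\[
q_{k+1}\le q_k+4s_kr_k(y_k-r_k)+4\kappa^2s_k^2r_k^2\le q_k+2\kappa^2s_k-s_kr_k^2 .
\]
Summing gives $\sum_{k<n}s_kr_k^2\le\kappa^2+2\kappa^3T\le3\kappa^3T$. By Cauchy--Schwarz, $\sum_{k<n}s_k|r_k|\le\sqrt3\,\kappa^2T$. Then \eqref{eq:upd} shows that \eqref{eq:B} holds with $B=6\kappa^3T$, and we insert this value in \eqref{eq:Y}.\qed

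\section{Proof of Theorem \ref{th:multi}}\label{app:multi}

\subsection{Part (A)}

We follow the same three steps. The first is essentially Lemma~C.1 of \citet{sm}.

\emph{Boundedness.} We find constants $B_\ell$, depending only on $T$, $L$ and $\kappa$, such that $1+\|\ba_{ij}^{(\ell)}\|_2\le B_\ell$ at all steps up to $k=T/\alpha$. The coefficients of layer $L$ are either frozen or follow the vector form of the first equation of \eqref{eq:upd}. As in \eqref{eq:B}, we can take $B_L=2\kappa e^{2\kappa^3T}$, and all residuals have norm at most $\kappa B_L$.

Now let $\ell<L$, and suppose that $B_{\ell+1},\dots,B_L$ have been found. By \eqref{eq:net} and \textbf{(B3)}, the Jacobian of $\bz_j^{(\ell+1)}$ in $\ba_{ij}^{(\ell)}$ has norm at most $\kappa/N$. For $m>\ell$, the Jacobian along an edge from layer $m$ to layer $m+1$ has norm at most $\kappa B_m/N$. There are $N^{L-\ell-1}$ paths from neuron $j$ of layer $\ell+1$ to the output, each with $L-\ell$ edges. The chain rule gives
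\[
N^2\,\Big\|\nabla_{\ba_{ij}^{(\ell)}}\|\by-\hat\by_N\|_2^2\Big\|_2\le G_\ell:=2\kappa^2B_L\prod_{m=\ell+1}^L\kappa B_m,
\]
so we can take $B_\ell=2\kappa+\kappa TG_\ell$. Set $R=\kappa\max_\ell B_\ell$, which is nondecreasing in $T$.

\emph{Symmetry.} Fix $\ell\in[L]$, and let $\Pi$ relabel the neurons of layer $\ell$, moving their incoming and outgoing parameters with them. This map permutes coordinates within each block $\btheta^{(m)}$, and $\hat\by_N(\bx,\Pi\btheta)=\hat\by_N(\bx,\btheta)$. Hence it commutes with the gradient step \eqref{eq:sgdm}. It also preserves the law of $\btheta(0)$, and therefore that of $\btheta(k)$.

From now on let $\btheta=\btheta(k)$, and let $\bh_{ij}^{(\ell)}\in L^2(\mathbb P)$ always be evaluated in this full network. For each fixed $j$, the map $\Pi$ permutes the entries of $\bh_{\cdot j}^{(\ell)}=(\bh_{ij}^{(\ell)})_{i\in[N]}$, so they are exchangeable. They have norm at most $R$, and Lemma~\ref{lem:sub} yields
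\begin{equation}\label{eq:delta}
\delta_j^{(\ell)}:=\Delta_{\cA_\ell}\big(\bh_{\cdot j}^{(\ell)}\big)\preceq\frac{3R}{\sqrt{A_{\min}}}.
\end{equation}

\emph{Subsampling.} We bound the loss on the whole segment $\btheta_t=(1-t)\btheta+t\btheta_\cA$, $t\in[0,1]$, which will also give part (B). Put $\cA_{L+1}=\{1\}$ and define the probability vectors
\[
p_\ell^t(i)=\frac{1-t}{N_\ell}+\frac{t\,\mathbf 1\{i\in\cA_\ell\}}{|\cA_\ell|},\qquad i\in[N_\ell],\ \ell\in[L+1].
\]
Passing from $\btheta$ to $\btheta_t$ replaces the uniform average in \eqref{eq:net} by the average under $p_\ell^t$. Hence
\begin{align*}
\bz_j^{(\ell+1)}(\btheta_t)-\bz_j^{(\ell+1)}(\btheta)
={}&\sum_ip_\ell^t(i)\,\ba_{ij}^{(\ell)}\odot\Big[\sigma^{(\ell)}\big(\bz_i^{(\ell)}(\btheta_t),\bw_{ij}^{(\ell)}\big)-\sigma^{(\ell)}\big(\bz_i^{(\ell)}(\btheta),\bw_{ij}^{(\ell)}\big)\Big]\\
&+\sum_i\Big(p_\ell^t(i)-\frac1N\Big)\bh_{ij}^{(\ell)} .
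\end{align*}
Let $e_\ell(t)=\sum_ip_\ell^t(i)\,\|\bz_i^{(\ell)}(\btheta_t)-\bz_i^{(\ell)}(\btheta)\|$ be the average error in layer $\ell$. The first sum has norm at most $Re_\ell(t)$ by \textbf{(B3)}, and the second has norm $t\delta_j^{(\ell)}$. Average over $j$ with the weights $p_{\ell+1}^t\le p_{\ell+1}^0+p_{\ell+1}^1$ to get
\[
e_{\ell+1}(t)\le R\,e_\ell(t)+\eta_\ell,\qquad\eta_\ell:=\sum_j\big(p_{\ell+1}^0(j)+p_{\ell+1}^1(j)\big)\,\delta_j^{(\ell)} .
\]
The variable $\eta_\ell$ does not depend on $t$. Its weights sum to $2$, so $\eta_\ell\preceq6R/\sqrt{A_{\min}}$ by \eqref{eq:delta} and \eqref{eq:sum}.

Since $e_1(t)=0$, the distance between the outputs of $\btheta_t$ and $\btheta$ is $e_{L+1}(t)\le\sum_{\ell=1}^LR^{L-\ell}\eta_\ell$. Both outputs are averages of vectors of norm at most $\kappa(B_L-1)$, so both residuals have norm at most $R$. By \eqref{eq:loss} and \eqref{eq:sum},
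\begin{equation}\label{eq:Z}
Z_\cA:=\sup_{t\in[0,1]}\big|L_N(\btheta_t)-L_N(\btheta)\big|\preceq\frac{12\,L\,R^{L+1}}{\sqrt{A_{\min}}}.
\end{equation}
Taking $t=1$ and applying \eqref{eq:tail} proves part (A).\qed

\subsection{Part (B)}

Let $\btheta=\btheta(k)$ and $\btheta'=\btheta'(k')$, and compute $R$ at time $\max(T,T')$. If $N=1$, the loss on the segment between them is at most $R^2$, which suffices. Otherwise take $\cI$ and $\cJ$ as in Appendix~\ref{app:path}. Let $\btheta_\cI$ keep $\cI$ in every hidden layer of $\btheta$, and let $\btheta'_\cJ$ keep $\cJ$ in every hidden layer of $\btheta'$.

We assign to the index $j\in[N]$ the parameters
\[
\btheta_j^{(0)},\qquad\btheta_{ij}^{(\ell)}\quad(\ell\in[L-1],\ i\in[N]),\qquad\bw_{j1}^{(L)}.
\]
This splits a parameter vector into three blocks: the parameters assigned to $\cI$, those assigned to $\cJ$, and the output coefficients $(\ba_{j1}^{(L)})_{j\in[N]}$. Write $\btheta_\cI=(\bP,\bQ,\bc)$ and $\btheta'_\cJ=(\bP',\bQ',\bc')$, and use the path \eqref{eq:path} again.

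On the first segment the loss is at most $L_N(\btheta)+Z_\cI$. On the fifth it is at most $L_N(\btheta')+Z'_\cJ$, where $Z'_\cJ$ is defined as in \eqref{eq:Z} for the second run.

Consider the second segment. In $\bP$, every coefficient $\ba_{ij}^{(\ell)}$ with $i\in\cJ$ is zero. By induction on the layer, the activations of the neurons in $\cI$ therefore do not depend on the second block. Since $\bc$ vanishes on $\cJ$, neither does the output. So the loss is constant on the second segment and, symmetrically, on the fourth. On the third segment only the output coefficients move, and by convexity the loss is at most $\max(L_N(\btheta_\cI),L_N(\btheta'_\cJ))$.

The loss on the whole path is thus at most $\max(L_N(\btheta),L_N(\btheta'))+Z_\cI+Z'_\cJ$. Since $|\cI|,|\cJ|\ge N/3$, part (B) follows from \eqref{eq:Z}, \eqref{eq:sum} and \eqref{eq:tail}.\qed

\end{document}
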